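\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\GS}{\Gamma^{\mathsf{S}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Worst-case optimal precoding for entanglement assisted linear computation over a quantum many-to-one network}
\author{Claude}
\date{Autonomous unpublished manuscript}
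\maketitle

\begin{abstract}
A receiver must recover $Y=\V_1W_1+\dots+\V_kW_k\in\F_q^m$ with zero error from qudits sent by $k$ entangled senders. After the usual full-rank normalization, the senders hold $n$ symbols in total. Meng and Ramamoorthy gave two schemes for $n\ge 2m$. One depends on a precoding search. The other costs $2n/3$ qudits per instance on a class of problems that they call Restricted.

For every linear function, we construct in polynomial time a scheme of cost at most $(n+\tau)/2$, where $\tau\le m$ is read from a rank profile of the matrices. The cost is at most $n/2+m/3$ on the Restricted class, and at most $n^2/(2n-m)$ when the profile is linear. A new converse shows that the bound is sharp: every profile is realized, up to scaling, by a problem on which no quantum protocol does better. On every problem the scheme is within a factor $4/3$ of optimal.

We also give an exact rank-minimization formula for the best linearly precoded $N$-Sum Box scheme of each block length. For random problems with $m/n$ fixed and $o(n)$ symbols per sender, we use it to show that $n^2/(2n-m)$ is asymptotically the optimal cost among such schemes of bounded block length.
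\end{abstract}

\section{Introduction}

Many distributed tasks end with an aggregation step, in which one node needs a linear function of data held by many others. Over separate classical links, the senders can do no better than to forward all of their relevant data. Quantum links and entanglement among the senders can cut the traffic by up to one half. How much of this saving is available depends on the function. This paper determines the saving that can be guaranteed from a simple rank invariant of the function.

\subsection{Motivation and Background}

The main tool in this area is the $N$-Sum Box of Allaix \emph{et al.}~\cite{Allaix}. Each of $N$ entangled $q$-dimensional systems (qudits) is encoded with a pair $(x_j,z_j)\in\F_q^2$, and the receiver, Bob, obtains $M_x\mathbf{x}+M_z\mathbf{z}$. The matrices must obey the strong self-orthogonality (SSO) condition
\[
\Omega(M_x,M_z):=M_xM_z^T-M_zM_x^T=0 .
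\]
Suppose that Alice$_i$ holds $W_i\in\F_q^{m_i}$, that $n=\sum_i m_i$, and that Bob wants $Y=\sum_i\V_iW_i\in\F_q^m$. Under the full-rank normalization of Section~\ref{sec:form}, the classical cost is $n$ and the quantum cost is at least $\max\{m,n/2\}$. The SSO condition usually prevents us from putting two symbols on every qudit.

Meng and Ramamoorthy~\cite[Theorem~1]{MR} address this by precoding several instances together. For $n\ge2m$ they achieve the cost $(n+\Prob_1)/2$, where $\Prob_1\le m$ is the value of a precoding problem. On a subclass, the Restricted Interval-$[0,1]$ problems, they achieve $2n/3$. Their theorem has no matching converse. They ask for converse bounds, for weaker hypotheses, and for a better understanding of how precoding interacts with the SSO condition. We address all three questions.

\subsection{Illustrative Examples}

\begin{example}\label{ex:ten}
Ten senders hold one bit each, and $\V_1,\dots,\V_{10}$ are the vectors of weight one or two in $\F_2^4$. Consider the five bases $\{e_1,\dots,e_4\}$ and $\{e_j\}\cup\{e_j+e_l:l\ne j\}$ for $j=1,\dots,4$. Each $\V_i$ lies in exactly two of them.

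Take eight instances and attach one basis to each of the first five. A sender uses a separate qubit for each of the two instances whose basis contains her vector. She pairs her other three bits from the first five instances with her bits from the last three. Section~\ref{sec:scheme} shows that such a placement always extends to a Sum Box. The cost is $10\cdot5/8=25/4$. On this problem, both schemes of~\cite[Theorem~1]{MR} and the scheme of~\cite{Hu} cost at least $13/2$ (Section~\ref{sec:comp}).
\end{example}

\begin{example}\label{ex:six}
Six senders hold one symbol each, and Bob wants
\[
Y=(W_1+W_2,\;W_1+W_3+W_4,\;W_1+W_5+W_6)^T .
\]
Here $\max\{m,n/2\}=3$, while~\cite{MR} achieves $2n/3=4$. Our converse shows that $4$ is optimal among all quantum protocols. Informally, senders $1$ and $2$ would need to be highly entangled with both $\{3,4\}$ and $\{5,6\}$, which monogamy of entanglement forbids.
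\end{example}

\subsection{Related Work}

The Sum Box grew out of work on quantum private information retrieval~\cite{SongHayashi}. Yao and Jafar found the capacity for sums~\cite{YJsum} and the cost region for all linear functions of three senders~\cite{YJ}. Group multiplication by two entangled senders is studied in~\cite{GD}. For general $k$, Hu \emph{et al.}~\cite{Hu} achieve the cost $(n+\Prob_2)/2$, where
\[
\Prob_2=\min_{P_1,\dots,P_k\text{ invertible}}\rank\Big(\sum_i\V_iP_i\V_i^T\Big).
\]
The work closest to ours is~\cite{MR}, which also shows that $\Prob_1\le\Prob_2$.

We use several earlier ideas. In the $2n/3$ scheme of~\cite{MR}, some qudits carry a single symbol, and the columns of their unused inputs are chosen to restore the SSO condition. Our explicit scheme develops this device. Our converse follows the weak-monotonicity method of~\cite{YJ} and extends one of the bounds there. Our rank formula is in the spirit of the formulas of Wilde and Brun~\cite{WB} for entanglement-assisted codes. When each sender holds one symbol, our rank profile is the concave envelope of Forney's dimension/length profile~\cite{Forney}, which was studied by Randriambololona~\cite{Rand}.

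\subsection{Contribution and Organization}

Theorem~\ref{thm:main} strengthens both parts of~\cite[Theorem~1]{MR} and needs neither $n\ge2m$ nor the Restricted condition. It gives the exact cost of the best linearly precoded Sum Box scheme, and an explicit scheme with a closed-form cost. Theorem~\ref{thm:conv} shows that the closed form is the best bound obtainable from the rank profile up to scaling, even when arbitrary quantum protocols are allowed. Theorem~\ref{thm:rand} shows that, for Sum Box schemes of short block length, it is also asymptotically optimal on most problems with many small senders. We do not determine the optimal cost of every individual problem.

Section~\ref{sec:form} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects tools, which are used for the proofs in Section~\ref{sec:proofs}. Comparisons and open questions follow in Sections~\ref{sec:comp} and~\ref{sec:concl}.

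\section{Problem Formulation}\label{sec:form}

A linear combination (LC) problem consists of matrices $\V_i\in\F_q^{m\times m_i}$ for $i\in[k]=\{1,\dots,k\}$, with every $m_i\ge1$. Put $\V=[\V_1|\cdots|\V_k]$ and $n=\sum_im_i$. All LC problems in this paper satisfy the following standard normalization~\cite[Assumption~1 and Remark~1]{MR}.

\begin{assumption}\label{as:rank}
We have $\rank\V_i=m_i$ for all $i$, and $\rank\V=m$.
\end{assumption}

\subsection{Coding Schemes and Total Cost}

We use the model of~\cite{MR}. In a scheme of block length $L$, the senders start with an arbitrary input-independent state on $Q_1\cdots Q_k$, where $Q_i$ consists of $\delta_i$ qudits. Alice$_i$ receives $L$ instances of $W_i$, applies to $Q_i$ a unitary that depends on them, and sends $Q_i$ to Bob. Bob holds no prior entanglement. He measures $Q_1\cdots Q_k$ and must output all $L$ instances of $Y$ with certainty. The total cost is $\Gamma=\sum_i\delta_i/L$. Its infimum over all schemes and all $L$ is $\Gamma^*$.

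\begin{definition}[Sum Box scheme]
In a \emph{Sum Box scheme}, Alice$_i$ holds $\delta_i$ qudits of a Sum Box over $\F_q$. Her $2\delta_i$ box inputs are $\F_q$-linear functions of her $m_iL$ symbols, and Bob decodes from the box output. The least cost of such a scheme of block length $L$ is $\GS_L$.
\end{definition}

The schemes of~\cite{MR,Hu} are of this type, and $\Gamma^*\le\GS_L$ for all $L$.

\subsection{The Rank Profile}

For $\cS\subseteq[k]$, define
\[
n(\cS)=\sum_{i\in\cS}m_i,\qquad r(\cS)=\rank[\V_i]_{i\in\cS},\qquad s(\cS)=m-r([k]\setminus\cS),
\]
and write $r(\cC\mid\cA)=r(\cC\cup\cA)-r(\cA)$. Thus $s(\cS)$ counts the output dimensions that depend only on the senders in $\cS$, and $s(\cS)\le r(\cS)\le n(\cS)$. A \emph{basis} is a set of $m$ independent columns of $\V$. By the definition of $s$,
\begin{equation}\label{eq:basis}
\text{every basis has at least $s(\cS)$ columns from the senders in $\cS$.}
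\end{equation}

\begin{definition}[Rank profile]
The \emph{profile} $h$ is the least concave function on $[0,n]$ such that $h(n(\cS))\ge s(\cS)$ for all $\cS$. Its initial slope is $\theta=\max_{\cS\ne\emptyset}s(\cS)/n(\cS)$. The problem is \emph{balanced} if $h$ is linear, that is, if $\theta=m/n$. We define $\tau$ by
\begin{equation}\label{eq:tau}
2\tau-h(\tau)=m .
\end{equation}
\end{definition}

The graph of $h$ is a polygon with integer vertices that runs from $(0,0)$ to $(n,m)$. Its slopes lie in $(0,1]$, because $s(\cS)\le n(\cS)$, and $s(\cS)<m$ for $\cS\ne[k]$. Hence $2x-h(x)$ increases strictly from $0$ to $2n-m\ge m$, and \eqref{eq:tau} has a unique solution, which is rational.

Following~\cite{MR}, a problem is \emph{Restricted} (in full, Restricted Interval-$[0,1]$) if, for some $L$, there are $L$ bases that together use at most $m_iL/2$ columns of each Alice$_i$, counted with multiplicity. This forces $n\ge2m$.

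\section{Statement of Results}\label{sec:results}

\subsection{Precoding Protocols for All LC Problems}

Let $D_L=\bigoplus_i\F_q^{m_iL}$ be the input space for $L$ instances. Let $K_L\subseteq D_L$ consist of the inputs for which all $L$ outputs are zero, so that $\dim K_L=(n-m)L$.

\begin{problem}[Precoding by alternating forms]
Choose an alternating bilinear form $B_i$, possibly degenerate, on each $\F_q^{m_iL}$, and let $B=\bigoplus_iB_i$. Let $\Prob^{(L)}$ be the minimum, over all such choices, of
\[
\max\Big\{\,nL-\tfrac12\rank B,\;\; mL+\tfrac12\rank(B|_{K_L})+\dim(K_L\cap\ker B)\Big\}.
\]
Here $B|_{K_L}$ is the restriction of the form to $K_L\times K_L$.
\end{problem}

\begin{theorem}\label{thm:main}
For every LC problem satisfying Assumption~\ref{as:rank}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $L\ge1$, we have $\GS_L=\Prob^{(L)}/L$.
\item There is a Sum Box scheme of block length at most $4n$ with total cost
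\begin{equation}\label{eq:main}
\Gamma\;\le\;\frac{n+\tau}{2}\;\le\;\frac n2+\frac{m}{2(2-\theta)} .
\end{equation}
Both $\tau$ and the matrices of the scheme can be computed with $\mathrm{poly}(n)$ operations. In particular,
\[
\Gamma\le\frac n2+\frac m3\ \text{ for Restricted problems},\qquad
\Gamma\le\frac{n^2}{2n-m}\ \text{ for balanced problems}.
\]
\end{enumerate}
\end{theorem}

\subsubsection*{Discussion of Theorem~\ref{thm:main}}
\begin{enumerate}[label=\textbf{D\arabic*.},leftmargin=3.2em]
\item \textbf{The first bound of~\cite{MR}.} That bound comes from a Sum Box scheme with $L=2$, so $\Prob^{(2)}\le n+\Prob_1$. No further change to the linear precoding can improve on part~(a).
\item \textbf{The second bound of~\cite{MR}.} On Restricted problems, part~(b) is below $2n/3$ by at least $(n-2m)/6$. It is therefore strictly better whenever $n>2m$. At $n=2m$, Example~\ref{ex:six} rules out a general improvement.
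\item \textbf{Other problems.} If $n>m$, then $\tau<n$, so $h(\tau)<m$ and $\tau<m$. Thus part~(b) beats the general guarantee $(n+m)/2$ of~\cite{Hu,MR} on every problem with $n>m$.
\item \textbf{Roles of the two parts.} We do not claim an efficient algorithm for part~(a). Part~(b) is efficient but ignores special algebraic structure, so the precoding searches can beat it on particular problems. For $Y=W_1+W_2$ it gives $4/3$, whereas $\GS_2=1$.
\end{enumerate}

\subsection{A Matching Converse for Arbitrary Protocols}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as:rank}, the following hold over every finite field.
\begin{enumerate}[label=(\alph*)]
\item For every LC problem and every partition of $[k]$ into possibly empty sets $\cA,\cB,\cC$,
\begin{equation}\label{eq:conv}
2\Gamma^*\ge n(\cA)+n(\cB)+r(\cC\mid\cA)+r(\cC\mid\cB).
\end{equation}
\item Let $h$ be the profile of an LC problem with parameters $n,m,\tau$. There are an integer $T\ge1$ and an LC problem with profile $x\mapsto Th(x/T)$ whose optimal cost is exactly $T(n+\tau)/2$. In particular, for every rational ratio $m/n\in(0,1]$, some balanced problem with that ratio has $\Gamma^*=n^2/(2n-m)$.
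\item If $3$ divides $m$ and $n\ge2m$, the maximum of $\Gamma^*$ over Restricted problems with these values of $n$ and $m$ is exactly $n/2+m/3$.
\item Every LC problem satisfies $\Gamma^*\le(n+\tau)/2\le\frac43\Gamma^*$.
\end{enumerate}
\end{theorem}

In parts (b) and (c) the number of senders is not prescribed. The case $\cB=\emptyset$ of \eqref{eq:conv} is due to Yao and Jafar~\cite[Theorem~2]{YJ}. Our extremal problems use all three sets.

\subsection{Random LC Problems}

The extremal problems above are highly structured. For Sum Box schemes of short block length, the same cost is needed on most problems with many small senders.

\begin{theorem}\label{thm:rand}
Fix $q$ and dimensions with $1\le m_i\le m\le n$. Write $m/n=u/a$ in lowest terms, and put
\[
L_0=2(2a-u),\qquad t=\Big\lceil\sqrt{m_1^2+\dots+m_k^2}\,\Big\rceil .
\]
Draw $\V$ uniformly among the matrices satisfying Assumption~\ref{as:rank}. With probability at least $1-33q^{-2k}$, all of the following hold.
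\begin{enumerate}[label=(\alph*)]
\item $\GS_{L_0}\le \dfrac{n^2}{2n-m}+\dfrac{3t}{2}$.
\item $\GS_L\ge\dfrac{n^2}{2n-m}-4tL$ for every $L\ge1$.
\item $\Prob_2\ge m-8t$. If $n\ge2m$, then also $\Prob_1\ge m-10t$.
\end{enumerate}
\end{theorem}

Let $n\to\infty$ with $m/n$ fixed and $\max_im_i=o(n)$. Then $k\to\infty$ and $t=o(n)$. With probability tending to one, the fixed block length $L_0$ attains $n^2/(2n-m)+o(n)$, and no Sum Box scheme with $L=o(n/t)$ improves the leading term. Meanwhile, the precoding searches of~\cite{MR,Hu} give only $(n+m)/2-o(n)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Algebra Facts}

A \emph{symplectic space} is a vector space $E$ with a nondegenerate alternating form $\omega$. We write $\perp$ for orthogonality with respect to $\omega$. A subspace $F$ is \emph{isotropic} if $F\subseteq F^\perp$, and \emph{coisotropic} if $F\supseteq F^\perp$. Isotropic subspaces have dimension at most $\frac12\dim E$. We use two standard facts~\cite[Ch.~III]{Artin}, which hold in every characteristic.
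\begin{enumerate}[label=(F\arabic*),leftmargin=3.2em]
\item Suppose that a subspace has dimension $p$ and that $\omega$ has rank $2j$ on it. Then $E$ has a symplectic basis $(e_l,f_l)_l$ in which the subspace is spanned by $j$ of the pairs and $p-2j$ of the remaining vectors $e_l$.
\item A $p$-dimensional space with an alternating form of rank $2j$ has an injective, form-preserving linear map into a symplectic space of dimension $2\delta$ if and only if $\delta\ge p-j$.
\end{enumerate}

\begin{lemma}\label{lem:coiso}
Let $K\subseteq D$ be subspaces of a symplectic space of dimension $2N$. There is a coisotropic subspace $F$ with $F\cap D=K$ if and only if
\[
N\ge\dim D-\dim K+\tfrac12\rank(\omega|_K)+\dim(K\cap D^\perp).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

We also use the bound $\prod_{j\ge1}(1-q^{-j})>1/4$. It implies that the number $\binom pj_q$ of $j$-dimensional subspaces of $\F_q^p$ satisfies
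\begin{equation}\label{eq:gauss}
q^{j(p-j)}\le\binom pj_q\le4q^{j(p-j)} .
\end{equation}

\subsection{The Sum Box Protocol}

\begin{lemma}[\cite{Allaix}; see also {\cite[Section~IV]{MR}}]\label{lem:box}
Let $M_x,M_z\in\F_q^{\kappa\times N}$ satisfy $\Omega(M_x,M_z)=0$, and let $M=[M_x|M_z]$ have rank $\kappa\le N$. Then there are an $N$-qudit state, local unitary encodings of $(x_j,z_j)$ on qudit $j$, and a measurement that returns $M_x\mathbf{x}+M_z\mathbf{z}$ with certainty.
\end{lemma}

Give $\F_q^{2N}$ the form $\omega(v,v')=v^TJv'$, where $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Then $\Omega(M_x,M_z)=MJM^T$ and $(\ker M)^\perp=\col(JM^T)$. So the SSO condition holds exactly when $\ker M$ is coisotropic, and in that case $\rank M\le N$ is automatic.

\subsection{Evenly Spread Bases}

For $\lambda\in[0,1]$, put
\[
d(\lambda)=\max_{\cS\subseteq[k]}\{s(\cS)-\lambda n(\cS)\}=\max_{0\le x\le n}\{h(x)-\lambda x\}.
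\]
By \eqref{eq:tau}, we have $m+d(\lambda)\ge m+h(\tau)-\lambda\tau=(2-\lambda)\tau$. Equality holds when $\lambda$ is the slope of a side of $h$ that contains $(\tau,h(\tau))$. Therefore
\begin{equation}\label{eq:dual}
\tau=\min_{0\le\lambda\le1}\frac{m+d(\lambda)}{2-\lambda},
\end{equation}
and the minimum is attained at a fraction with denominator at most $n$. Write $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:bases}
Let $1\le u\le a$ be integers. With $\mathrm{poly}(n,a)$ operations one can compute $d(u/a)$ and find $a$ bases such that
\[
\sum_i(b_i-um_i)^+\le a\,d(u/a).
\]
Here $b_i$ is the number of Alice$_i$'s columns in these bases, counted with multiplicity.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\begin{proposition}\label{prop:restricted}
An LC problem is Restricted if and only if $\theta\le1/2$. This can be tested in polynomial time.
\end{proposition}
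\begin{proof}
For a Restricted problem, summing \eqref{eq:basis} over the $L$ bases gives $Ls(\cS)\le Ln(\cS)/2$. Conversely, $\theta\le1/2$ is equivalent to $d(1/2)=0$. In that case Lemma~\ref{lem:bases} with $(u,a)=(1,2)$ gives two bases with $b_i\le m_i$ for all $i$.
\end{proof}

\section{Proofs of Results}\label{sec:proofs}

\subsection{Theorem~\ref{thm:main}(a): Proof and Discussion}

A precoder pulls the symplectic form back to the sender's input space. The proof shows that the pulled-back forms and the numbers of qudits alone decide whether a suitable Sum Box exists.

\begin{proof}
We show that integers $\delta_1,\dots,\delta_k$ are the qudit counts of a Sum Box scheme of block length $L$ if and only if, for some $B=\bigoplus_iB_i$,
\begin{align}
\delta_i&\ge m_iL-\tfrac12\rank B_i\qquad\text{for all }i,\label{eq:local}\\
\sum_i\delta_i&\ge mL+\tfrac12\rank(B|_{K_L})+\dim(K_L\cap\ker B).\label{eq:global}
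\end{align}
Both right-hand sides are integers, so minimizing $\sum_i\delta_i$ then gives $\Prob^{(L)}$. Let $E$ be the orthogonal sum of the symplectic spaces $\F_q^{2\delta_i}$.

Consider a scheme with precoders $\phi_i:\F_q^{m_iL}\to\F_q^{2\delta_i}$ and box matrix $M$. Put $\phi=\bigoplus_i\phi_i$. Bob can decode exactly when $\phi^{-1}(\ker M)\subseteq K_L$. By Assumption~\ref{as:rank}, no nonzero vector of $K_L$ is supported on one sender. So each $\phi_i$ is injective, and we may regard $D_L$ as a subspace of $E$.

Let $B_i$ be the pullback of $\omega$ under $\phi_i$. Then (F2) gives \eqref{eq:local}. The subspace $F=\ker M+K_L$ contains a coisotropic subspace, so it is coisotropic. Also $F\cap D_L=(\ker M\cap D_L)+K_L=K_L$. Since $K_L\cap D_L^\perp=K_L\cap\ker B$, Lemma~\ref{lem:coiso} gives \eqref{eq:global}.

Conversely, assume \eqref{eq:local} and \eqref{eq:global}. By (F2) there are injective precoders that pull $\omega$ back to the forms $B_i$. Lemma~\ref{lem:coiso} gives a coisotropic $F$ with $F\cap D_L=K_L$. Choose $M$ of full row rank with kernel $F$. It defines a Sum Box by Lemma~\ref{lem:box}. The output determines the input modulo $K_L$, and hence all $L$ instances of $Y$.
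\end{proof}

\subsection{Theorem~\ref{thm:main}(b): Proof and Discussion}\label{sec:scheme}

\begin{proposition}\label{prop:scheme}
Let $1\le u\le a$ be integers and let $\lambda=u/a$. With $\mathrm{poly}(n,a)$ operations one can construct a Sum Box scheme of block length $2(2a-u)$ and cost at most
\[
\frac n2+\frac{m+d(\lambda)}{2(2-\lambda)} .
\]
\end{proposition}

\begin{proof}
Take the bases of Lemma~\ref{lem:bases}, list each of them twice, and double $u$ and $a$. The inequality of the lemma still holds, and now $u$ and all $b_i$ are even. With these new values, put $c=a-u$ and $L=a+c$.

\emph{Step 1: placing the symbols.} Attach one basis to each of the first $a$ instances. A symbol of one of these instances is a \emph{basis symbol} if its column lies in the attached basis, and a \emph{spare symbol} otherwise. The symbols of the last $c$ instances are \emph{late symbols}. Alice$_i$ has $b_i$ basis symbols, $am_i-b_i$ spare symbols, and $cm_i$ late symbols.

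She puts each basis symbol on its own qudit, as the $x$-input. She then forms as many spare--late pairs as possible and puts each pair on one qudit. If $b_i\le um_i$, an even number $um_i-b_i$ of spare symbols remain, and she pairs them with each other. Otherwise $b_i-um_i$ late symbols remain, and each gets its own qudit. Unused box inputs are set to zero.

No qudit carries two late symbols. Counting used and unused inputs gives
\begin{equation}\label{eq:count}
2\delta_i=Lm_i+b_i+(b_i-um_i)^+ .
\end{equation}

\emph{Step 2: completing the Sum Box.} For each of the first $a$ instances, multiply the desired output by the inverse of the attached basis matrix. Bob can undo this change. Every symbol now has a coefficient column in $\F_q^{am}\oplus\F_q^{cm}$. The columns of the basis symbols form the matrix $\left[\begin{smallmatrix}I_{am}\\0\end{smallmatrix}\right]$. The columns of the spare symbols vanish in the last $cm$ coordinates.

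Consider the qudits that carry no basis symbol. Let $A_x$ and $A_z$ list the coefficient columns of their two inputs, with a zero column for an unused input. On each such qudit, at least one of the two columns vanishes in the last $cm$ coordinates. Hence
\[
\Omega(A_x,A_z)=\begin{bmatrix}\Omega_{11}&\Omega_{12}\\-\Omega_{12}^T&0\end{bmatrix}.
\]
The $am\times am$ block $\Omega_{11}$ is skew-symmetric with zero diagonal. So $\Omega_{11}=U-U^T$, where $U$ is its strictly upper triangular part. Define
\[
M_x=\left[\begin{array}{c|c}\begin{matrix}I_{am}\\0\end{matrix}&A_x\end{array}\right],\qquad
M_z=\left[\begin{array}{c|c}\begin{matrix}-U^T\\-\Omega_{12}^T\end{matrix}&A_z\end{array}\right].
\]
Then
\[
\Omega(M_x,M_z)=-\begin{bmatrix}U&\Omega_{12}\\0&0\end{bmatrix}+\begin{bmatrix}U^T&0\\\Omega_{12}^T&0\end{bmatrix}+\Omega(A_x,A_z)=0 .
\]
The matrix $[M_x|M_z]$ contains every coefficient column, so it has full row rank $mL$, and Lemma~\ref{lem:box} applies. The first $am$ columns of $M_z$ multiply inputs that are zero. The box therefore returns the desired output.

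\emph{Step 3: the cost.} Sum \eqref{eq:count} over $i$ and use $\sum_ib_i=am$. This gives $2\sum_i\delta_i\le Ln+am+a\,d(\lambda)$. Dividing by $2L=2a(2-\lambda)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Compute $d(u/a)$ for all $1\le u\le a\le n$ and choose a minimizer of \eqref{eq:dual}. This gives $\tau$, and Proposition~\ref{prop:scheme} gives a scheme with $L\le4n$ and cost at most $(n+\tau)/2$. Since $2\tau-m=h(\tau)\le\theta\tau$, we have $\tau\le m/(2-\theta)$, which proves \eqref{eq:main}. The two special cases follow from $\theta\le1/2$ (Proposition~\ref{prop:restricted}) and from $\theta=m/n$.
\end{proof}

\begin{remark}
The $2n/3$ scheme of~\cite{MR} corresponds to the ratio $a:c=2:1$, with the leftover spare symbols sent singly. Our gains come from pairing those symbols, adapting the ratio to the profile, and allowing unpaired late symbols.
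\end{remark}

\subsection{Theorem~\ref{thm:conv}: Proof and Discussion}

A sender whose cost is near $m_i/2$ transmits a system that is nearly independent of everything else, once her input is averaged out. We can therefore discard the systems of $\cA$, or those of $\cB$, at a controlled loss. Weak monotonicity then compares the two options.

\begin{proof}[Proof of part (a)]
Fix any scheme of block length $L$. In this proof, $W_i$ and $Y$ denote all $L$ instances, and the $W_i$ are independent and uniform. Entropies are in base $q$ and refer to the joint state of the inputs $W$ and the encoded systems $Q$. The subscript $-i$ means all senders other than $i$. We use the standard entropy inequalities~\cite{Wilde}. Because the encodings are local, for every $\cS$,
\begin{equation}\label{eq:nosig}
W_\cS\text{ is independent of }(W_{[k]\setminus\cS},Q_{[k]\setminus\cS}).
\end{equation}

Put $\sigma_i=2\delta_i-m_iL$. Since $\V_i$ has full column rank, $W_i$ can be decoded from $Q$ and $W_{-i}$. With \eqref{eq:nosig}, this gives $I(W_i;Q_i\mid W_{-i}Q_{-i})=m_iL$. By the chain rule and the dimension bound,
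\begin{equation}\label{eq:dec}
I(Q_i;W_{-i}Q_{-i})=I(Q_i;WQ_{-i})-m_iL\le\sigma_i .
\end{equation}

Next, $I(W_\cC;Y\mid W_\cA)=L\,r(\cC\mid\cB)$. Data processing, the chain rule, and $I(W_\cC;Q_\cA\mid W_\cA)=0$ give
\[
L\,r(\cC\mid\cB)\le I(W_\cC;Q_\cC\mid W_\cA Q_\cA)+I(W_\cC;Q_\cB\mid W_\cA Q_\cA Q_\cC).
\]
Expand the last term over the senders $i\in\cB$. Each summand has the form $I(W_\cC;Q_i\mid R)$, where $W_\cC R$ is a subsystem of $W_{-i}Q_{-i}$. It is at most $I(Q_i;W_\cC R)$, and hence at most $\sigma_i$ by \eqref{eq:dec}.

The first term equals $H(Q_\cC\mid W_\cA Q_\cA)-H(Q_\cC\mid W_\cA W_\cC Q_\cA)$. The first of these entropies is at most $\sum_{i\in\cC}\delta_i$. By \eqref{eq:nosig}, the second is unchanged if we also condition on $W_\cB$. Therefore
\[
L\,r(\cC\mid\cB)\le\sum_{i\in\cC}\delta_i-H(Q_\cC\mid WQ_\cA)+\sum_{i\in\cB}\sigma_i .
\]
The same inequality holds with $\cA$ and $\cB$ exchanged. Weak monotonicity, applied for each value of $W$, gives
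\[
H(Q_\cC\mid WQ_\cA)+H(Q_\cC\mid WQ_\cB)\ge0 .
\]
Adding the two inequalities, we obtain
\[
L\big(r(\cC\mid\cA)+r(\cC\mid\cB)\big)\le2\sum_{i\in[k]}\delta_i-L\big(n(\cA)+n(\cB)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: building blocks.} Call an LC problem a \emph{$\lambda$-block} if it has a basis with exactly $\lambda m_i$ columns from each sender $i$. By \eqref{eq:basis}, a $\lambda$-block is balanced, with $m/n=\lambda$.

Such blocks exist over every field for every $\lambda=u/a\in(0,1]$. Start with the $u\times a$ matrix $[I_u|e_1|\cdots|e_1]$ and form a block-diagonal matrix from $a$ copies of it. Assign the columns of the copies to $a$ senders, using a different cyclic shift in each copy. Each sender receives $a$ independent columns, of which $u$ lie in the identity parts. This is a $\lambda$-block with $a^2$ columns. Block-diagonal copies of it on disjoint sets of senders give a $\lambda$-block with any multiple of $a^2$ columns.

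\emph{Step 2: the problem.} Cut $[0,n]$ at $\tau$ and at the breakpoints of $h$. Let the pieces have lengths $\ell_1,\dots,\ell_p$ and slopes $\lambda_1\ge\dots\ge\lambda_p$, and let the first $g$ pieces make up $[0,\tau]$. All of these numbers are rational. For a sufficiently divisible integer $T$, we can form the following block-diagonal matrices, with disjoint senders for different blocks.
\begin{itemize}
\item $\mathbf H$ has one $\lambda_j$-block with $T\ell_j$ columns for each $j\le g$.
\item $\mathbf A$ has one $\lambda_j$-block with $T\ell_j/2$ columns for each $j>g$.
\end{itemize}
Both have full row rank. The matrix $\mathbf H$ has size $Th(\tau)\times T\tau$. By \eqref{eq:tau}, the number of rows of $\mathbf A$ is
\[
T(m-h(\tau))/2=T(\tau-h(\tau)).
\]
Choose $\mathbf G$ with this many rows so that $\left[\begin{smallmatrix}\mathbf H\\\mathbf G\end{smallmatrix}\right]$ is invertible, and set
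\[
\V'=\begin{bmatrix}\mathbf H&0&0\\\mathbf G&\mathbf A&0\\\mathbf G&0&\mathbf A\end{bmatrix}\in\F_q^{Tm\times Tn}.
\]
The three block columns belong to disjoint sets of senders $\cC,\cA,\cB$, in this order. If $\tau=n$, then $\mathbf A$ and $\mathbf G$ are empty. The block-triangular form shows that $\V'$ satisfies Assumption~\ref{as:rank}. We use primes for its parameters.

\emph{Step 3: its profile.} Let layer $j$ consist of the senders and rows of the blocks built from the $j$th piece. It has $T\ell_j$ columns and $T\lambda_j\ell_j$ rows. The bases of all the blocks together form a basis of $\V'$. Suppose that $\cS$ holds $x_j\le T\ell_j$ columns of layer $j$. Then \eqref{eq:basis} and the ordering of the slopes give
\[
s'(\cS)\le\sum_j\lambda_jx_j\le Th\big(n'(\cS)/T\big).
\]
If $\cS$ consists of the first $j$ layers, the rows of these layers vanish outside $\cS$, so equality holds. Equality thus holds at every vertex, and the profile of $\V'$ is $Th(\cdot/T)$. In particular, $\tau'=T\tau$.

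\emph{Step 4: its cost.} The columns of $\cA$ span all the coordinates of the second block row. Hence $r'(\cC\mid\cA)=\rank\left[\begin{smallmatrix}\mathbf H\\\mathbf G\end{smallmatrix}\right]=T\tau$. Likewise, $r'(\cC\mid\cB)=T\tau$. Part~(a) gives
\[
2\Gamma^*\ge T(n-\tau)+2T\tau=T(n+\tau),
\]
and Theorem~\ref{thm:main}(b) gives the reverse inequality. The statement about balanced problems follows by starting from the profile of a $\lambda$-block.
\end{proof}

\begin{proof}[Proof of part (c)]
The upper bound is in Theorem~\ref{thm:main}(b). For the lower bound, take $m/3$ copies of Example~\ref{ex:six} with disjoint senders and outputs. In each copy, put senders $1,2$ in $\cC$, senders $3,4$ in $\cA$, and senders $5,6$ in $\cB$. Add $n-2m$ further senders to $\cA$, each holding a duplicate of a column already in $\cA$.

The sets $\{1,3,5\}$ and $\{2,4,6\}$, taken in every copy, give two disjoint bases. So the problem is Restricted. We have $n(\cC)=r(\cC\mid\cA)=r(\cC\mid\cB)=2m/3$, and \eqref{eq:conv} gives $2\Gamma^*\ge n+2m/3$.
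\end{proof}

\begin{proof}[Proof of part (d)]
Take $\cC=\cS$ and $\cB=\emptyset$ in \eqref{eq:conv}. This gives
\[
2\Gamma^*\ge n-n(\cS)+s(\cS)+r(\cS)\ge n-n(\cS)+2s(\cS).
\]
Hence $\Gamma^*\ge\Lambda:=n/2+d(1/2)$. The sets $\cS=\emptyset$ and $\cS=[k]$ show that $\Lambda\ge n/2$ and $\Lambda\ge m$. By \eqref{eq:dual} at $\lambda=1/2$,
\[
\frac{n+\tau}2\le\frac n2+\frac{m+d(1/2)}3=\frac{n+m+\Lambda}3\le\frac43\Lambda\le\frac43\Gamma^* .\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:rand}: Proof and Discussion}

By Theorem~\ref{thm:main}(a), a cheap scheme needs a form that has high rank on $D_L$ and low rank on $K_L$. For a random kernel, we bound this loss of rank for all block-diagonal forms at once.

Put $\rho=m/n$, and identify $D_L$ with $\F_q^{n\times L}$, with one column per instance. For a subspace $K\subseteq\F_q^n$, let $K^\circ$ be its dual under the dot product. For a linear map $B:D_L\to D_L$, define
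\[
R(B)=\{x\in D_L:\ \col(x)\subseteq K,\ \col(Bx)\subseteq K^\circ\}.
\]
If $K=\ker\V$ and $B$ is the matrix of an alternating form, then $R(B)$ is the radical of $B|_{K_L}$. In that case
\begin{equation}\label{eq:rad}
\rank(B|_{K_L})=(n-m)L-\dim R(B).
\end{equation}

\begin{lemma}\label{lem:moment}
Let $K$ be a uniformly random subspace of $\F_q^n$ of dimension $n-m$. For every linear map $B:D_L\to D_L$ and every integer $t\ge1$,
\[
\Pr\big[\dim R(B)\ge(1-\rho)\dim\ker B+8tL^2\big]\le4q^{-5t^2L^2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $K=\ker\V$, and consider the following two events.
\begin{enumerate}[label=(E\arabic*),leftmargin=3.2em]
\item For every $L$ and every linear map $B$ on $D_L$ that is block diagonal with respect to the senders, $\dim R(B)\le(1-\rho)\dim\ker B+8tL^2$.
\item For every $\cS$, we have $r(\cS)\ge\min\{m,n(\cS)\}-3t$.
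\end{enumerate}

First let $\V$ be uniform in $\F_q^{m\times n}$, and note that $t^2\ge k$. Given that $\rank\V=m$, the kernel is uniform. For each $L$ there are at most $q^{t^2L^2}$ block-diagonal maps. By Lemma~\ref{lem:moment},
\[
\Pr[\rank\V=m\text{ and (E1) fails}]\le\sum_{L\ge1}4q^{-4t^2L^2}\le8q^{-4t^2}.
\]
Now consider a uniform matrix with side lengths $p\le p'$. If its rank is at most $p-e$, it annihilates an $e$-dimensional subspace of $\F_q^p$. By \eqref{eq:gauss}, this has probability at most $4q^{e(p-e)-ep'}\le4q^{-e^2}$. So (E2) fails with probability at most $2^k\cdot4q^{-9t^2}\le\frac14q^{-4t^2}$.

Assumption~\ref{as:rank} holds if the first $m$ columns are independent and each later column avoids the span of the earlier columns of its own sender. Expose the columns in order. Since $m_i\le m$, the probability of this event is a product of at most $k+1$ subproducts of $\prod_{j\ge1}(1-q^{-j})$. It is therefore at least $4^{-k-1}\ge\frac14q^{-2t^2}$. Conditioned on Assumption~\ref{as:rank}, the probability that (E1) or (E2) fails is thus at most $33q^{-2t^2}\le33q^{-2k}$. Assume from now on that both hold.

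(a) By (E2), $s(\cS)\le(n(\cS)-n+m)^++3t\le\rho\,n(\cS)+3t$. So $d(\rho)\le3t$. Proposition~\ref{prop:scheme} with $\lambda=\rho$ gives the claim, because
\[
\frac n2+\frac m{2(2-\rho)}=\frac{n^2}{2n-m}.
\]

(b) Let $B$ attain $\Prob^{(L)}$, and put $\sigma=2\Prob^{(L)}-nL$. The first term of the maximum gives $\sigma\ge\dim\ker B$. The second term, with \eqref{eq:rad} and (E1), gives
\[
\sigma\ge mL-\dim R(B)\ge mL-(1-\rho)\sigma-8tL^2 .
\]
Hence $\sigma\ge mL/(2-\rho)-8tL^2$. Now use $\GS_L=n/2+\sigma/(2L)$.

(c) Let $P=\operatorname{diag}(P_1,\dots,P_k)$ be invertible, and take $L=1$. The map $y\mapsto P\V^Ty$ embeds $\ker(\V P\V^T)$ into $R(P^{-1})$. By (E1), the latter has dimension at most $8t$. So $\Prob_2\ge m-8t$.

For $n\ge2m$, the definition of $\Prob_1$~\cite[Problem~1]{MR} provides invertible matrices $P_2,\dots,P_k$ and matrices $\tilde M_1,\tilde M_2$, each with $m_1+\Prob_1$ columns, such that
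\[
\Omega(\tilde M_1,\tilde M_2)=-\begin{bmatrix}0&Z\\-Z^T&0\end{bmatrix},\qquad Z=\sum_{i\ge2}\V_iP_i\V_i^T .
\]
Comparing ranks gives
\begin{equation}\label{eq:prob1}
\Prob_1\ge\rank Z-m_1\ge\Prob_2-2m_1 .
\end{equation}
This holds for every problem with $n\ge2m$. Since $m_1\le t$, the claim follows.
\end{proof}

\section{Comparison with Prior Work}\label{sec:comp}

Table~\ref{tab:comp} lists the leading term of the cost per output symbol on random problems, in the limit described after Theorem~\ref{thm:rand}. As $n/m$ grows, the overhead above the lower bound $n/2$ tends to $m/4$ for our scheme. For the best of the earlier schemes it is $m/2$ once $n\ge3m$.

\begin{table}[ht]
\centering
\caption{Limiting value of $\Gamma/m$ on random problems with $\max_i m_i=o(n)$.}
\label{tab:comp}
\begin{tabular}{@{}llcccc@{}}
\toprule
Scheme & Leading term of $\Gamma$ & $n/m=3/2$ & $2$ & $3$ & $4$\\
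\midrule
Hu \emph{et al.}~\cite{Hu} & $(n+m)/2$ & 1.250 & 1.500 & 2.000 & 2.500\\
\cite[Theorem 1(a)]{MR} & $(n+m)/2$ & -- & 1.500 & 2.000 & 2.500\\
\cite[Theorem 1(b)]{MR}, where it applies & $2n/3$ & -- & 1.333 & 2.000 & 2.667\\
Theorem~\ref{thm:main}(b) & $n^2/(2n-m)$ & 1.125 & 1.333 & 1.800 & 2.286\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
The improvement already appears in Example~\ref{ex:ten}. There each $P_i$ must equal $1$. The matrix $C=\V\V^T\in\F_2^{4\times4}$ has zeros on the diagonal and ones elsewhere, so $C^2=I$. Thus $\Prob_2=4$, and the scheme of~\cite{Hu} costs $7$.

Since $C^{-1}=C$ is alternating, $\det(C+vv^T)=1+v^TCv=1$ for every $v$. So $\rank Z=4$ in \eqref{eq:prob1}, whichever sender is labelled first, and $\Prob_1\ge3$. The first scheme of~\cite{MR} therefore costs at least $13/2$, and the second costs $20/3$. Ours costs $25/4$.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

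The cost $(n+\tau)/2$ is achievable for every LC problem. For every rank profile, up to scaling, there is a problem on which no quantum protocol costs less. Within linearly precoded Sum Box schemes, the optimum at each block length is given by a rank minimization over local alternating forms.

Theorem~\ref{thm:rand}(b) says nothing once $L$ is of order $n/t$ or larger, and it does not cover other kinds of protocols. It would be interesting to know whether $n^2/(2n-m)$ remains the leading term for random binary problems when these restrictions are dropped. Another question is the exact worst case for a given profile when the number of senders is also fixed.

\appendices

\section{Proofs for the Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:coiso}}

We first show that a subspace $T$ of a symplectic space $G$ of dimension $2g$ satisfies $S+T=G$ for some isotropic $S$ if and only if $\dim T\ge g$. Necessity follows from $\dim S\le g$. For sufficiency, we may shrink $T$ to dimension $g$. By (F1), there is a symplectic basis in which $T$ is spanned by
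\[
e_1,f_1,\dots,e_j,f_j,\quad e_{2j+1},\dots,e_g .
\]
Let $S$ be spanned by $e_l+e_{j+l}$ and $f_l-f_{j+l}$ for $l\le j$, together with $f_{2j+1},\dots,f_g$. These vectors are pairwise orthogonal, and $S+T=G$.

Now put $S=F^\perp$. The lemma asks when there is an isotropic $S$ with $S+D^\perp=K^\perp$. Let $R=K\cap K^\perp$. The quotient $G=K^\perp/R$ is symplectic, of dimension
\[
2g=2N-\dim K-\dim R=2N-2\dim K+\rank(\omega|_K).
\]
Let $T$ be the image of $D^\perp\subseteq K^\perp$ in $G$. Since $D^\perp\cap R=K\cap D^\perp$,
\[
\dim T=2N-\dim D-\dim(K\cap D^\perp).
\]
Images and preimages of isotropic subspaces under $K^\perp\to G$ are isotropic. So the required $S$ exists exactly when $T$ and some isotropic subspace together span $G$. By the first paragraph, this means $\dim T\ge g$, which is the stated inequality. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bases}}

We use Edmonds' matroid intersection theorem~\cite[Ch.~41]{Schrijver}. For two matroids on a set $E$ with rank functions $r_1,r_2$, the largest common independent set has size
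\[
\min_{X\subseteq E}\{r_1(E\setminus X)+r_2(X)\},
\]
and such a set can be found in polynomial time using independence tests.

Let $E$ be the set of columns of the block-diagonal matrix with $a$ copies of $\V$, and let $E_i$ be the set of Alice$_i$'s columns. Let $r_1$ be linear rank, and let $r_2(X)=\sum_i\min\{|X\cap E_i|,um_i\}$. If $|X\cap E_i|\ge um_i$, adding all of $E_i$ to $X$ does not increase the objective. Otherwise, removing $E_i$ from $X$ does not increase it. So the minimum is attained at a union of sets $E_i$, and it equals
\[
\min_\cS\{a\,r([k]\setminus\cS)+u\,n(\cS)\}=am-a\,d(u/a).
\]
We thus obtain $d(u/a)$, together with a linearly independent set of this size that has at most $um_i$ elements in each $E_i$. Extend it to $am$ independent columns by adding $a\,d(u/a)$ further ones. The result consists of one basis from each copy of $\V$. The sum $\sum_i(b_i-um_i)^+$ is at most the number of added columns. \hfill$\square$

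\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Let $c=\dim\ker B$. We bound the $t$th moment of $|R(B)|$. To a tuple $(x_1,\dots,x_t)\in D_L^t$, associate the $n\times tL$ matrices
\[
X=[x_1|\cdots|x_t],\qquad X'=[Bx_1|\cdots|Bx_t],
\]
and let $j$ and $j'$ be their ranks. The tuple lies in $R(B)^t$ exactly when $\col X\subseteq K\subseteq(\col X')^\circ$. The probability of this event is either zero or
\[
\binom{n-j-j'}{n-m-j}_q\Big/\binom{n}{n-m}_q\le4q^{-mj-(n-m)j'+jj'},
\]
where the inequality follows from \eqref{eq:gauss}.

Group the tuples by the row spaces of $X$ and $X'$. These are subspaces of $\F_q^{tL}$, so there are at most $q^{2t^2L^2}$ groups. Within one group, there are at most $q^{nj}$ choices of $X$. There are also at most $q^{nj'}$ choices of $X'$, each arising from at most $q^{tc}$ tuples. The size of the group is therefore at most
\[
(q^{nj})^{\rho}\,(q^{nj'+tc})^{1-\rho}=q^{mj+(n-m)j'+(1-\rho)tc}.
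\]
Since $jj'\le t^2L^2$, we conclude that
\[
\mathbb E\,|R(B)|^t\le4q^{3t^2L^2+(1-\rho)tc}.
\]
On the event in the lemma, $|R(B)|^t\ge q^{8t^2L^2+(1-\rho)tc}$. Markov's inequality completes the proof. \hfill$\square$

\begin{thebibliography}{13}

\bibitem{Allaix}
M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti, and S.~A. Jafar, ``$N$-Sum Box: An abstraction for linear computation over many-to-one quantum networks,'' \emph{IEEE Trans. Inf. Theory}, 2025. arXiv:2304.07561.

\bibitem{MR}
R.~Meng and A.~Ramamoorthy, ``Precoding-based protocols for entanglement assisted linear computation over a quantum many-to-one network,'' arXiv:2607.13756, 2026.

\bibitem{Hu}
L.~Hu, M.~Nomeir, A.~Aytekin, Y.~Shi, S.~Ulukus, and S.~Guha, ``Entanglement-assisted coding for arbitrary linear computations over a quantum MAC,'' arXiv:2501.16296, 2025.

\bibitem{SongHayashi}
S.~Song and M.~Hayashi, ``Capacity of quantum private information retrieval with multiple servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, pp.~452--463, 2021.

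\bibitem{YJsum}
Y.~Yao and S.~A. Jafar, ``The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~9, pp.~6350--6370, 2024.

\bibitem{YJ}
Y.~Yao and S.~A. Jafar, ``On the capacity of vector linear computation over a noiseless quantum multiple access channel with entangled transmitters,'' arXiv:2407.01498, 2024. Numbering follows the version titled ``The inverted 3-sum box: General formulation and quantum information theoretic optimality.''

\bibitem{GD}
I.~George and B.~Doolittle, ``Communication advantages from quantum dense network coding,'' arXiv:2607.08133, 2026.

\bibitem{WB}
M.~M. Wilde and T.~A. Brun, ``Optimal entanglement formulas for entanglement-assisted quantum coding,'' \emph{Phys. Rev. A}, vol.~77, 064302, 2008.

\bibitem{Forney}
G.~D. Forney, Jr., ``Dimension/length profiles and trellis complexity of linear block codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, pp.~1741--1752, 1994.

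\bibitem{Rand}
H.~Randriambololona, ``Harder--Narasimhan theory for linear codes,'' arXiv:1609.00738, 2016.

\bibitem{Artin}
E.~Artin, \emph{Geometric Algebra}. Interscience, 1957.

\bibitem{Wilde}
M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
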